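# Count What Is Recalled: The Capacity of Residual Memory Reading with Reserved Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner-product ranking can return every set of $K$ memories from a large store only if the embedding dimension is about $2K$ or more. MemPursuit (Feng & Fan, 2026) instead selects each memory by the residual of a ridge-regularized convex reconstruction of the query. We determine how much this changes what can be retrieved, in the model of the $2K$ bound: freely chosen embeddings, exact arithmetic, and arbitrarily large stores. The answer depends on the number $H$ of *registers*, fixed entries that any query may select in addition to its evidence. For a fixed ridge $\lambda>0$ and no registers, the largest $K$ for which all sets of at most $K$ memories are retrievable in dimension $d$ is still $\Theta(d)$. For $d\ge10$, $H\ge Cd$ and $0<\lambda\le c/d$, it lies between $(cH/d)^{d-9}$ and $(CH/d)^{d+1}$, where $c,C$ are absolute constants. In particular, for $0<\lambda\le c/\log K$, the unmodified fixed-budget algorithm can recall every $K$-set within $K+O(\log K)$ selections in dimension $O(\log K)$, whatever the store size. With any fixed number of registers, pointwise ranking and maximal marginal relevance stay at $K=O(d)$, and ridge-free pursuit at $K=O(d^2)$.

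## 1 Introduction

An agent's memory is embedded before its future questions are known, and a question may need any combination of the stored records. A read policy should therefore be able to return every small subset of the store. For inner-product ranking, the cost of this requirement is well understood. Retrieving all sets of at most $K$ items takes dimension about $2K$, even with unlimited precision (Alon et al., 1985; 2016; Wang et al., 2026). Weller et al. (2025) brought such dimension limits to the attention of retrieval research.

Feng & Fan (2026) argue that a memory should be valued by what it adds to those already chosen. Their reader, MemPursuit, fits a convex combination of the selected embeddings to the query and then selects the memory best aligned with the residual. It uses one vector per memory and no neural scorer. They report accuracy gains and prove a coverage guarantee for a query whose facts form well-separated clusters. This leaves a basic question open: can such a reader compose evidence sets that ranking cannot, and how much larger can they be?

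We answer this question in the model of the $2K$ bound. If every selection must be evidence, residual reading gains at most a constant factor. If a few fixed entries may also be selected, it can gain exponentially. The gain comes from two details of the algorithm: the small ridge term, and the fact that an entry whose weight has dropped to zero can regain weight later. Together they let the refit count the memories recalled so far. Our contributions are as follows:

- **Exponential capacity from a few registers.** For $0<\lambda\le c_0/m$, dimension $m+9$ and $O(nm)$ registers suffice to retrieve every set of at most $n^m-64$ memories from a store of any size.
- **A matching limit.** For every fixed $\lambda>0$, the capacity is at most $31d^2\sum_{i\le d+1}\binom Hi$. This matches the exponent of the construction up to an additive constant. Without registers, the capacity is $\Theta(d)$.
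- **Separation from other readers.** Registers leave pointwise ranking and maximal marginal relevance at most linear in $d$, and ridge-free pursuit at most quadratic.

## 2 Preliminaries

### 2.1 Reading by residual pursuit

A store consists of entries with unit embeddings $f_i\in\mathbb R^d$, all of which are candidates. Given a unit query $q$, MemPursuit starts from $S=\varnothing$ and $r=q$. It repeatedly adds to $S$ an unselected entry maximizing $\langle f_i,r\rangle$, solves

$$
\min_{\alpha\ge0,\ \sum_{i\in S}\alpha_i=1}\ \frac12\Big\|q-\sum_{i\in S}\alpha_if_i\Big\|^2+\frac\lambda2\|\alpha\|^2, \tag{1}
$$

and sets $r=q-\sum_i\alpha_if_i$. Entries never leave $S$. We study the fixed-budget version, with exact refits and no adaptive stopping. Feng & Fan use $\lambda=10^{-10}$.

### 2.2 Capacity with registers

Divide the store into $P$ *ordinary memories*, indexed by $[P]$, and some *registers*. The division does not depend on the query. The store is **$K$-complete** if, for every nonempty $T\subseteq[P]$ with $|T|\le K$, there is a unit query such that, however ties are broken, the first $|T|$ ordinary memories selected are those of $T$.

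The **capacity** $\operatorname{cap}_\lambda(d,H)$ is the largest $K$ such that, for every $P$, some store in $\mathbb R^d$ with $P$ ordinary memories and at most $H$ registers is $K$-complete. The embeddings may depend on $P$, but $\lambda$, $d$ and $H$ may not.

Registers can be added vectors with empty text, in which case the context is exactly $T$. They can also be $H$ of the actual memories. Then nothing is added to the store, and every set of at most $K$ memories is recalled within budget $K+H$.

## 3 The Capacity of MemPursuit

### 3.1 Why the reader must count

We begin with the intuition. Give memory $j$ a coordinate $a_j$ that decreases geometrically in $j$, and let the query hold $X=\sum_{j\in T}a_j$. A reader that subtracted each selected $a_j$ from $X$ could decode $T$ one digit at a time.

MemPursuit cannot do this directly, because its weights sum to one. After $t$ similar memories have been selected, each has a weight $s_t$ of order $1/t$, and the residual is $X-s_t\sum a_j$. The change in $s_t$ from one step to the next swamps all the later digits.

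The decoding would work if $X$ were also multiplied by $s_t$. We arrange for the set of registers with positive weight to encode $t$, and for this set to scale $X$ by the required factor.

### 3.2 Exponential capacity from registers

**Theorem 1 (Construction).** *There are absolute constants $c_0,C_0>0$ such that, for all integers $n\ge2$, $m\ge1$ and all $0<\lambda\le c_0/m$,*

$$
\operatorname{cap}_\lambda(m+9,\ C_0nm)\ \ge\ n^m-64 .
$$

Taking $m=2$ gives dimension $11$ and budget $K+O(\sqrt K)$, for $\lambda\le c_0/2$. Taking $n=2$ gives dimension $\log_2K+O(1)$ and budget $K+O(\log K)$, for $\lambda\le c_0/\lceil\log_2(K+64)\rceil$. Appendix B gives the proof.

### 3.3 From active registers to a capacity limit

The converse shows that counting is essentially the only mechanism available. On a suitably chosen part of any large store, each set of active registers supports only $O(d^2)$ free choices.

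**Theorem 2 (Limit).** *For every $\lambda>0$, $d\ge1$ and $H\ge0$,*

$$
\operatorname{cap}_\lambda(d,H)\le31d^2\sum_{i=0}^{d+1}\binom Hi,
\qquad
\Big\lfloor\frac{d-1}2\Big\rfloor\le\operatorname{cap}_\lambda(d,0)\le3d+1 .
$$

Appendix C gives the proof. The two theorems combine into one statement.

**Corollary 3 (Capacity law).** *There are absolute constants $c,C>0$ such that, for $d\ge10$, $H\ge Cd$ and $0<\lambda\le c/d$,*

$$
(cH/d)^{d-9}\ \le\ \operatorname{cap}_\lambda(d,H)\ \le\ (CH/d)^{d+1}.
$$

*Proof.* In Theorem 1 take $m=d-9$ and $n=\lfloor H/(C_0m)\rfloor$. For large $C$ we have $n\ge128$, so $n^m-64\ge(n/2)^m$. In Theorem 2 bound the sum by $(eH/(d+1))^{d+1}$. ∎

## 4 Comparison with Other Read Policies

The definition of capacity applies to any sequential reader. Maximal marginal relevance (MMR) selects the entry maximizing $\beta\langle q,f_i\rangle-(1-\beta)\max_{s\in S}\langle f_s,f_i\rangle$ for a fixed $\beta$. Pointwise ranking is the case $\beta=1$.

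**Proposition 4 (Other readers).** *For every $H$, pointwise ranking and MMR have capacity at most $4d$, and $\operatorname{cap}_0(d,H)\le d(d+3)$.*

Appendix D gives the proof. The table collects the results.

| Read policy | Registers | Capacity |
|---|---|---|
| Pointwise ranking, MMR | any fixed number | $O(d)$ |
| MemPursuit, $\lambda=0$ | any fixed number | $O(d^2)$ |
| MemPursuit, $\lambda>0$ | none | $\Theta(d)$ |
| MemPursuit, $0<\lambda\le c/d$ | a large constant times $d$ | $2^{\Theta(d)}$ |
| MemPursuit, $0<\lambda\le c/d$, $d\ge10$ | $H\ge Cd$ | from $(cH/d)^{d-9}$ to $(CH/d)^{d+1}$ |

The ridge was introduced to stabilize the fit. It also separates quadratic from exponential capacity.

## 5 Related Work

**Dimension limits of retrieval.** The $2K$ threshold for ranking comes from sign-rank (Alon et al., 1985; 2016), and Wang et al. (2026) formulate it for top-$k$ retrieval. Weller et al. (2025) prove a packing bound under a margin. Bangachev et al. (2026) show that the optimal margin needs dimension $\Theta(K\log(P/K))$. Wikum et al. (2026) distinguish geometric capacity from the difficulty of learning a query encoder. These works score each item separately. We use their free-embedding viewpoint with a different reader.

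**Beyond single-vector ranking.** Multi-vector embeddings (Jayaram, 2026; Agarwal et al., 2026) and autoregressive rankers (Rozonoyer et al., 2026) gain expressivity from richer representations or a neural decoder. MMR (Carbonell & Goldstein, 1998) and MemPursuit keep one vector per item and condition on earlier selections. MemPursuit is a form of fully corrective Frank–Wolfe (Jaggi, 2013). We know of no earlier published analysis of its capacity.

**Origins of the techniques.** Storing a set in the digits of one number is the bit-extraction device of neural network theory (Bartlett et al., 1998). Quadratic programs are known to represent piecewise-linear functions (Amos & Kolter, 2017) and to have exponentially long solution paths (Gärtner et al., 2012; Mairal & Yu, 2012). Our construction needs such a path to be assembled and driven by the greedy selections themselves, with one dimension per digit. The converse starts from a Ramsey theorem of Pór (2018).

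## 6 Conclusion

With a small positive ridge, a few reserved entries raise the capacity of residual reading from linear to exponential in the dimension, and the exponent is determined up to an additive constant. Like the $2K$ bound, this is a statement about exact expressivity. Any deterministic reader needs $\log_2\binom PK$ query bits, so precision must grow with the store. Our constants are large, our score margins are tiny, and we make no claim about trained encoders. Theorem 2 concerns a fixed set of registers, and does not cover extra selections drawn freely from the whole store.

## A Setup and Optimality Conditions

Let $\lambda>0$. Choose an origin $f_*$ and a number $M>0$, and put

$$
v_i=(f_i-f_*)/\sqrt\lambda,\qquad z=M(q-f_*)/\sqrt\lambda .
$$

After multiplying the weights by $M$, problem (1) becomes the minimization of $\frac12\|z-\sum\alpha_iv_i\|^2+\frac12\|\alpha\|^2$ over $\alpha\ge0$ with $\sum\alpha_i=M$. Its solution is unique and continuous in the data. A feasible $\alpha$ is the solution exactly when, for some $\nu$,

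$$
\alpha_i=\Gamma(v_i)_+\quad(i\in S),\qquad\text{where }\ \Gamma(v)=\Big\langle z-\sum_{i\in S}\alpha_iv_i,\ v\Big\rangle-\nu. \tag{2}
$$

We call the inner product the *score* and $\Gamma$ the *gap*. Every selection after the first maximizes both. An entry is *active* if its weight is positive.

**Lemma A.1 (Eliminating active entries).** *Let $A$ be a nonempty set of active entries, with mean $\bar v$, and let $J=\big(I+\sum_{a\in A}(v_a-\bar v)(v_a-\bar v)^\top\big)^{-1}$. Then*

$$
\Gamma(v)=g_A(v)-\sum_{s\in S\setminus A}\alpha_sG_A(v_s,v),\qquad G_A(v',v)=\frac1{|A|}+\langle v'-\bar v,\ J(v-\bar v)\rangle,
$$

*where the affine function $g_A$ depends only on $A$, $z$ and $M$.*

*Proof.* Let $y=z-\sum\alpha_iv_i$. For $a\in A$, (2) gives $\alpha_a=\Gamma(\bar v)+\langle y,v_a-\bar v\rangle$. Summing gives $|A|\,\Gamma(\bar v)=M-\sum_{s\notin A}\alpha_s$. Substituting $\alpha_a$ into $y=z-M\bar v-\sum_i\alpha_i(v_i-\bar v)$ gives

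$$
y=J\Big(z-M\bar v-\sum_{s\notin A}\alpha_s(v_s-\bar v)\Big).
$$

Insert both formulas into $\Gamma(v)=\Gamma(\bar v)+\langle y,v-\bar v\rangle$. ∎

## B Proof of Theorem 1

Fix $n,m,P$ and assume $K=n^m-64\ge1$. Put $\kappa=1/64$. We first build a reader whose weights need not sum to one (B.1–B.2). We then realize it inside MemPursuit (B.3–B.5).

### B.1 Layers that extract digits

Let $E=\lfloor\log_2n^m\rfloor$. For integers $0\le t<K$, define

$$
e_t=\lfloor\log_2(t+64)\rfloor\le E,\qquad \tau(t)=2^{E-e_t}(t+64)-2^E .
$$

Then $\tau(t)$ is an integer in $[0,n^m)$, and

$$
s_t:=\frac1{1+\kappa t}=\frac{64\cdot2^{-e_t}}{1+\tau(t)/2^E}\ \in\ [1/K,1]. \tag{3}
$$

We use layers $k=1,\dots,m+1$. Each has a finite set of *knots* and a continuous piecewise-linear function $F_k$ that bends only at the knots and vanishes to their left.

- Layer 1 has knots $t-\frac23$ and $t-\frac13$ for each $t\in[0,K)$ with $t+64$ a power of two. We choose $F_1$ with $F_1(t)=t-\tau(t)$ at the integers $0\le t<K$. This is possible because $\tau$ is affine while $e_t$ is constant.
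- Layer $k\ge2$ has $b_k=n^{m+1-k}$, and knots $ib_k-\frac23$ and $ib_k-\frac13$ for $1\le i<n$. The function $F_k$ rises by $b_k$ between each such pair and is constant elsewhere.

Let $n_k$ be twice the number of knots in layer $k$, and let $n_0=1$. Thus $n_1\le4E$, $n_k=4(n-1)$ for $k\ge2$, and $L:=\sum_{k\ge0}n_k\le8nm$. Put $\sigma_k=\kappa/n_k$. We index knots by $h$, with position $\xi_h$ and layer $k(h)$.

Given $t$, set $\tau_1=t$ and $\tau_{k+1}=\tau_k-F_k(\tau_k)$, and let $A_t=\{h:\xi_h<\tau_{k(h)}\}$. Then $\tau_2=\tau(t)$. For $k\ge2$, the number of layer-$k$ knots in $A_t$ is twice the base-$n$ digit of $\tau(t)$ with place value $b_k$. Set $\bar c_0=\bar c_1=0$ and $\bar c_k=(b_k/2^{E+2})^{1/2}$ for $k\ge2$. We obtain

$$
2\sum_{h\in A_t}\bar c_{k(h)}^{\,2}=\frac{\tau(t)}{2^E},\qquad n_k\bar c_k^{\,2}\le2n^{2-k}\ \ (k\ge2),\qquad \bar c_k\sum_ln_l\bar c_l<7. \tag{4}
$$

The last bound follows from the second and $2\sum_{i\ge0}2^{-i/2}<7$.

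**Lemma B.1 (One layer).** *For each layer $k$ there are numbers $\theta_h,\psi_h$, indexed by its knots, with the following property. For every real $x$, the system*

$$
\beta_h=\Big(x-\theta_h-2\sigma_k\sum_{h'}\beta_{h'}\Big)_+
$$

*has a solution in which the bracket has the sign of $x-\xi_h$, and $2\sum_h\psi_h\beta_h=F_k(x)$.*

*Proof.* Let $\Theta(y)=y+2\sigma_k\sum_h(y-\theta_h)_+$. Taking the knots in increasing order, choose increasing $\theta_h$ successively so that $\Theta(\theta_h)=\xi_h$. The map $\Theta$ is an increasing bijection. With $y=\Theta^{-1}(x)$, the numbers $\beta_h=(y-\theta_h)_+$ solve the system, and the bracket is $y-\theta_h$. The function $F_k\circ\Theta$ bends only at the $\theta_h$ and vanishes to their left. It is therefore a linear combination of the functions $(y-\theta_h)_+$. ∎

### B.2 A reader without the sum constraint

Each knot $h$ gives two registers $h^+,h^-$, called *switches*. Let $\eta,\varepsilon>0$ be small, and let $a_j=(8K)^{-j}$ for $j\in[P]$.

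Give each ordinary memory and each switch coefficients $\pi_0,\dots,\pi_{m+1}$ summing to one. Ordinary memories have $\pi=(1,0,\dots,0)$. For $h$ in layer $k$, both switches have

$$
\pi_0=-\eta^k\frac{1+\kappa\theta_h}{\kappa},\qquad \pi_l=0\ \ (0<l<k),\qquad \pi_l=\frac{\eta^{l-k}\psi_h}{\sigma_l}\ \ (l>k),
$$

so that $\pi_k=1+O(\eta)$. Define

$$
u_{h^\pm}=(\pm c_h,0,0),\qquad u_j=(\varepsilon^3a_j,\ \varepsilon^2a_j,\ \zeta_j),\qquad G(i,i')=\sum_l\sigma_l\pi_l(i)\pi_l(i')+\langle u_i,u_{i'}\rangle .
$$

The numbers $c_h$ and $\zeta_j$ are fixed in B.4. Here we only assume that $c_h=c_h(\eta)>0$ tends to $\bar c_{k(h)}$ as $\eta\to0$, and that $\zeta_j=O(\varepsilon^4)$ for fixed $\eta$.

Choose numbers $\chi_h$, zero outside layer 1, such that

$$
2\sum_{h\in A_t}c_h\chi_h=64\cdot2^{-e_t}\qquad(0\le t<K). \tag{5}
$$

This is possible because the layer-1 part of $A_t$ is nonempty at $t=0$ and grows exactly when $e_t$ changes. For a target set $T$, put $X=\sum_{j\in T}a_j$ and

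$$
g_j=1-\frac{\varepsilon^4a_j^2}{2K},\qquad g_{h^\pm}=-\eta^{k(h)}\theta_h\mp\varepsilon X\chi_h .
$$

For a selected set $S$, consider the system

$$
\Gamma(i)=g_i-\sum_{s\in S}\alpha_sG(s,i),\qquad \alpha_s=\Gamma(s)_+\quad(s\in S). \tag{6}
$$

These are the optimality conditions for minimizing $\frac12\alpha^\top(I+G)\alpha-g^\top\alpha$ over $\alpha\ge0$. So (6) has a unique solution, which is continuous in the data.

**Lemma B.2 (Decoding).** *For all small $\eta$, and then all small $\varepsilon$, the following holds whenever $t<|T|\le K$. If $S$ consists of all switches and the $t$ smallest elements of $T$, then the next element $i$ of $T$ uniquely maximizes $\Gamma$ outside $S$.*

*Proof.* There are finitely many pairs $(T,t)$, so we may fix one.

**The switches count.** First let $\varepsilon=0$. We seek a solution with weight $s$ on each selected ordinary memory and weight $\eta^{k(h)}\beta_h$ on both $h^+$ and $h^-$.

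For $h$ in layer $k$, the kernel $G$ between $h^\pm$ and an ordinary memory is $-\eta^k(1+\kappa\theta_h)$. With a switch of the same layer it is $\sigma_k+O(\eta)$. With a switch of layer $l>k$ it is $\eta^{l-k}(\psi_h+O(\eta))$. After dividing the layer-$k$ equations by $\eta^k$, (6) reads

$$
s=\big(1-\kappa ts+O(\eta)\big)_+,
$$

$$
\beta_h=\Big(-\theta_h+(1+\kappa\theta_h)ts-2\!\!\sum_{k(h')<k}\!\!\psi_{h'}\beta_{h'}-2\sigma_k\!\!\sum_{k(h')=k}\!\!\beta_{h'}+O(\eta)\Big)_+ .
$$

Each $O(\eta)$ is a linear form in $(s,\beta)$ with coefficients $O(\eta)$.

At $\eta=0$ we get $s=s_t$, and then $-\theta_h+(1+\kappa\theta_h)ts_t=s_t(t-\theta_h)$. By induction on $k$, layer $k$ is solved by $s_t$ times the solution of Lemma B.1 at $x=\tau_k$. The bracket for $h$ is positive on $A_t$ and negative off $A_t$, since no knot is an integer.

The linear system for $s$ and $(\beta_h)_{h\in A_t}$ is block triangular with positive definite diagonal blocks, hence invertible. Its solution and all the strict signs therefore persist for small $\eta$. So the active switches are exactly the $h^\pm$ with $h\in A_t$, the other switches have negative gap, and $s\to s_t$ as $\eta\to0$. By continuity, the same switches are active for small $\varepsilon>0$.

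**The count rescales the query.** Let $(y_1,y_2,y_3)=-\sum_{s\in S}\alpha_su_s$. For $h\in A_t$, (6) gives $\alpha_{h^+}-\alpha_{h^-}=2(c_hy_1-\varepsilon X\chi_h)$. Hence

$$
y_1\Big(1+2\sum_{h\in A_t}c_h^2\Big)=2\varepsilon X\sum_{h\in A_t}c_h\chi_h+O(\varepsilon^3).
$$

Let $\varepsilon\to0$ and then $\eta\to0$. By (3), (4) and (5), $y_1/\varepsilon\to s_tX$. Also $y_2/\varepsilon^2\to-s_t\sum_{j\in T,\,j<i}a_j$, and $y_3=O(\varepsilon^4)$.

Up to a constant independent of $j$, the gap of an ordinary memory $j$ is $-\varepsilon^4a_j^2/(2K)+\varepsilon^3a_jy_1+\varepsilon^2a_jy_2+\zeta_jy_3$. Divided by $\varepsilon^4$, this tends to

$$
\phi(j)=s_t\rho\,a_j-\frac{a_j^2}{2K},\qquad\text{where }\ \rho=\sum_{j'\in T,\ j'\ge i}a_{j'}\in[a_i,2a_i].
$$

Since $s_t\ge1/K$, we have $\phi(i)\ge s_t\rho a_i/2$. For $j>i$, $\phi(j)\le s_t\rho a_i/8$. For $j<i$, $a_j/(2K)\ge4a_i>s_t\rho$, so $\phi(j)<0$. ∎

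### B.3 Base vectors

Let $N=2^{20}L$. We add $N$ identical registers called *anchors* and $N$ identical registers called *ballast*. They will absorb the sum constraint.

Put $\omega_0=0$, $\omega_k=2$ for $k\ge1$, and

$$
\Phi_{kl}=\frac12+\frac\kappa4-\frac{\omega_k+\omega_l}2-\frac{(\omega_k-\kappa/2)(\omega_l-\kappa/2)}{2+\kappa}.
$$

Then $|\Phi_{kl}|\le4$, and $\Phi_{kl}<0$ unless $k=l=0$. Choose $w,p_0,\dots,p_{m+1}\in\mathbb R^{m+3}$ with

$$
\|w\|^2=\frac\kappa N,\qquad\langle w,p_k\rangle=\frac{\omega_k}N,\qquad\langle p_k,p_l\rangle=\sigma_k\mathbf 1_{k=l}-\frac{\Phi_{kl}}N. \tag{7}
$$

Such vectors exist. The prescribed Gram matrix of $\sqrt Nw$ and the $\sqrt{n_k}\,p_k$ differs from $\kappa I$ by at most $4L/N+\sqrt{8L/N}<\kappa/2$ in Frobenius norm, so it is positive definite. Moreover, the vectors form a basis, all inner products in (7) are nonnegative, and every $x\in\mathbb R^{m+3}$ satisfies

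$$
\|x\|^2\le\frac2\kappa\Big(N\langle x,w\rangle^2+\sum_kn_k\langle x,p_k\rangle^2\Big). \tag{8}
$$

Place the anchors at $0$ and the ballast at $w$, and let $B$ be the set of these $2N$ entries. In Lemma A.1, $B$ has mean $w/2$ and $J=I-\frac N{2+\kappa}ww^\top$. Expanding gives

$$
G_B(p_k,p_l)=\langle p_k,p_l\rangle+\Phi_{kl}/N=\sigma_k\mathbf 1_{k=l}. \tag{9}
$$

Define $z_0\in\mathbb R^{m+3}$ by

$$
\langle z_0,p_k\rangle=-1\ \ (k\ge1),\qquad\langle z_0,w\rangle=-2+\kappa,\qquad\langle z_0,p_0\rangle=-3 .
$$

By (8), $\|z_0\|=O(\sqrt N)$ with an absolute constant.

### B.4 Unit-norm embeddings

Define a center $o\in\mathbb R^{m+3}$ by

$$
2\langle o,w\rangle=\|w\|^2,\qquad2\langle o,p_k\rangle=\|p_k\|^2+\bar c_k^{\,2}+\sqrt\eta\,\mathbf 1_{k=1}.
$$

For small $\eta$ the last expression is at most $3/n_k$, so (8) gives $\|o\|^2=O(m)$ with an absolute constant. We take $c_0$ small enough that $\lambda\|o\|^2\le1/8$.

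For a switch or ordinary memory $i$, let $p(i)=\sum_l\pi_l(i)p_l$. Set

$$
c_h^2=2\langle o,p(h^\pm)\rangle-\|p(h^\pm)\|^2=\bar c_{k(h)}^{\,2}+\sqrt\eta\,\mathbf 1_{k(h)=1}+O(\eta).
$$

This is positive for small $\eta$ and has the limit required in B.2.

Write $g_i=g_i^0+Xg_i^1$, where $g_i^0,g_i^1$ do not depend on $T$. For a third small parameter $\gamma>0$, put

$$
v_i'=\big(p(i),\ u_{i,1},\ u_{i,2},\ \gamma g_i^0,\ \gamma g_i^1\big)\in\mathbb R^{m+7}.
$$

Anchors have $v'=0$ and ballast has $v'=w$; we pad $w$ and $o$ with zeros. The embeddings are the unit vectors

$$
f_i=\Big(\sqrt\lambda\,(v_i'-o),\ \ \sqrt{\tfrac14-\lambda\|v_i'-o\|^2},\ \ \tfrac{\sqrt3}2\Big)\in\mathbb R^{m+9}.
$$

Apply Appendix A with $f_*$ the anchor embedding and $M=4N$. Then $v_i=(v_i',\zeta_i(\gamma),0)$ for numbers $\zeta_i(\gamma)$ that are continuous in $\gamma$ and vanish on $B$. At $\gamma=0$, $\|v_i'-o\|^2$ equals $\|o\|^2$ for switches and $\|o\|^2+O(\varepsilon^4)$ for ordinary memories. So $\zeta_i(0)=0$ for switches, and we may take $\zeta_j=\zeta_j(0)=O(\varepsilon^4)$ in B.2.

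The query for $T$ is

$$
q=f_*+\sqrt\lambda\,z/M,\qquad z=(z_0,\ 0,\ 0,\ 1,\ X,\ 0,\ *).
$$

If $c_0$ is small, the first $m+8$ coordinates of $q$ have norm at most $\frac12+\sqrt\lambda(\|z_0\|+2)/M\le1$. We choose the last coordinate $*$ to make $\|q\|=1$. It affects no score.

### B.5 The run

**The registers are selected first.** We show that the pursuit takes all anchors, then all switches, then all ballast. It suffices to prove strict score inequalities in the limit $\eta=\varepsilon=\gamma=0$, since there are finitely many selected sets and the refit is continuous. In this limit, ordinary memories lie at $p_0$ and layer-$k$ switches lie at $(p_k,\pm\bar c_k)$.

The values $\langle z,v_i\rangle$ for anchors, switches, ballast and ordinary memories are $0$, $-1$, $-2+\kappa$ and $-3$. The first selection maximizes $\langle q-f_*,f_i\rangle+\langle f_*,f_i\rangle$. The anchors maximize both terms, the first strictly, so an anchor is selected. While only anchors are selected, the scores are the four values above. So all anchors come first.

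Now suppose that all anchors and no ordinary memories are selected. Anchors have weight $(-\nu)_+\le4$, so $-\nu\le4$. Let $y$ be the residual in the coordinate holding $\pm\bar c_k$. The score of a switch is a *main term* plus a *side term* $\pm\bar c_ky$. Because the inner products (7) are nonnegative, main terms are at most $-1$, ballast scores at most $-2+\kappa$, and ordinary scores at most $-3$.

By (2), each ballast entry, and each switch with a nonpositive side term, has weight at most $3$. We also have

$$
y^2=-\sum_{\text{selected switches }i}\alpha_i\cdot(\text{side term of }i). \tag{10}
$$

Hence $|y|\le\frac32\sum_ln_l\bar c_l$. By (4), every switch has weight at most $14$.

Suppose that no ballast is selected and some switch remains. Every main term is at least $-1-14\kappa-56L/N>-3/2$. Some unselected switch has a nonnegative side term. Otherwise $y\ne0$, and every switch with a positive side term is selected and weighs at least as much as its partner, which contradicts (10). So a switch is selected next.

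Once all switches are selected, the ballast score is at least $-2+\kappa-3\kappa-28L/N>-3$. So all ballast is selected before any ordinary memory.

**The evidence is selected next.** If only $B$ were selected, weight $3$ on each anchor and weight $1$ on each ballast entry would satisfy (2), with $\nu=-3$. The affine function $x\mapsto\langle z_0-Nw,x\rangle+3$ vanishes at every $p_k$, hence at every $p(i)$. So $g_B(v_i)=\gamma g_i$ for all $i\notin B$.

At $\gamma=0$, the same weights, extended by zero, solve the refit for every $S\supseteq B$. By continuity, $B$ stays active for small $\gamma$. Lemma A.1 then shows that the weights and gaps outside $B$, divided by $\gamma$, solve (6) with kernel $G_B$.

The kernel $G_B$ is affine in each argument, and $J$ acts as the identity on the last six coordinates. By (9), $G_B(v_i,v_{i'})\to G(i,i')$ as $\gamma\to0$. So for small $\eta$, then small $\varepsilon$, then small $\gamma$, Lemma B.2 shows that the next $|T|$ selections are the elements of $T$.

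The number of registers is $L-1+2N=O(nm)$. This proves Theorem 1. ∎

## C Proof of Theorem 2

The lower bound for $H=0$ uses the classical moment curve. Let $p_j=(j,j^2,\dots,j^{2K})$. The polynomial $-\prod_{i\in T}(j-i)^2$ gives a unit vector $c$ for which $\langle c,p_j\rangle$ is larger on $T$ than off $T$. Take $f_j=(\varepsilon p_j,\sqrt{1-\varepsilon^2\|p_j\|^2})$ and $q=(c,0)$. Since $\langle f_i,f_j\rangle=1+O(\varepsilon^2)$, every $\langle f_j,r\rangle$ equals $\varepsilon\langle c,p_j\rangle+O(\varepsilon^2)$ up to a common constant. So dimension $2K+1$ suffices.

For the upper bounds, fix $\lambda,d,H$ and $K\ge1$, and suppose that $K$-complete stores exist for all $P$. Use Appendix A with $f_*=0$ and $M=1$. Ordinary memories have distinct embeddings, since completeness must survive every tie-breaking.

### C.1 A steep part of the store

We use the following result.

**Theorem (Pór, 2018, Theorem 1.3).** *Fix $R>1$, $D\ge1$ and $\ell$. Every sufficiently long sequence in $\mathbb R^{D+1}$, any $D+1$ of whose vectors are linearly independent, has a subsequence of length $\ell$ with the following property after an invertible linear map. All coordinates are positive, and for any two coordinates, one of their two ratios grows by a factor greater than $R$ at every step.*

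A large store has many ordinary memories in one ball of radius $1/R$. Apply Ramsey's theorem to the affine independence of tuples of each size up to $d+2$. This yields many of those memories in general position in a common flat, of some dimension $1\le D\le d$. Apply Pór's theorem to their homogeneous coordinates. We get $\ell$ memories and a basis $x_0,\dots,x_D$ of the affine functions on the flat, positive on these memories and with the stated ratios. We write $x(j)$ for $x(v_j)$.

Now let $R\to\infty$ with $\ell$ fixed. This gives a sequence of stores, and $o$, $O$ and $\asymp$ refer to this sequence until C.5. Only finitely many quantities occur below. We may therefore pass to a subsequence on which all discrete data and signs are constant, and all ratios that occur converge in $[-\infty,\infty]$.

Call a nowhere-zero function $x$ of constant sign *steep* if $x(j+1)/x(j)\to\infty$ for all $j$, or $x(j+1)/x(j)\to0$ for all $j$. The ratios $x_k/x_l$ with $k\ne l$ are steep.

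In a sum of $p$ nonzero terms $c_kx_k$, a term *dominates* at $j$ if all other terms are negligible compared with it at $j$. Order the terms by growth rate. If a term has maximal order at $j$, then all slower terms are negligible compared with it at every later index. Hence:

> $(\ast)$ At most $p-1$ indices have no dominating term, and each term dominates on an interval.

Apply $(\ast)$ to the expansion of the constant function $1$, and keep a longest interval with a single dominating term. Replace the corresponding basis function by $1$. After relabeling, $x_0=1$ and all ratios remain steep. In particular, $x_1,\dots,x_D$ are steep.

For a nonempty set $A$ of registers and $k\ge1$, let $\varphi_{A,k}(s)$ be the coefficient of $x_k$ in $G_A(v_s,\cdot)$. It is affine in $v_s$. For $A=\varnothing$, take the coefficient of $x_k$ in $\langle v_s,\cdot\rangle$, expand it in the basis as a function of $s$, and delete its $x_0$ term.

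Apply $(\ast)$ to these at most $d2^H$ functions in turn. If $\ell$ is large enough, we are left with any prescribed number $n\ge2K$ of memories, indexed by $[n]$. On them, each $\varphi_{A,k}$ is zero, or steep, or $1+o(1)$ times a nonzero number independent of $s$. The last case occurs only when $A\ne\varnothing$.

### C.2 Steps, classes and critical indices

Let $T\subseteq[n]$ have $K$ elements, no two consecutive. Fix a successful query and run for each such $T$. For $0\le t<K$, *step $t$* is the moment just before the $(t+1)$-th ordinary selection, which we denote by $i_t$. Let $\alpha_t$ be the vector of ordinary weights at that moment, extended by zero. If anything has been selected, write the gap on $[n]$ as

$$
\Gamma_t=\sum_{k=0}^Dr_{k,t}\,x_k .
$$

Call $j$ *critical* for $\Gamma_t$ unless $1<j<n$ and a single term of $\sum_{k\ge1}r_{k,t}x_k$ dominates at $j-1$, $j$ and $j+1$. By $(\ast)$, a nonconstant $\Gamma_t$ has at most $3d$ critical indices. A noncritical index has a neighbor with a larger gap, because the dominating term is steep.

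The neighbors of elements of $T$ are unselected at every step, and may not even tie with $i_t$. So $\Gamma_t$ is nonconstant and **$i_t$ is critical for $\Gamma_t$**.

The *class* of a step is its set of active registers. Suppose that the last-selected member of a class is the $h$-th register selected. By (2), the class is cut out of the first $h$ registers by an affine function, and it contains the $h$-th. There are at most $\sum_{i\le d}\binom{h-1}i$ such sets (Cover, 1965). Summing over $h$ and adding the empty class, a run has at most

$$
W=\sum_{i=0}^{d+1}\binom Hi
$$

classes.

For steps $t<t'$ of the same class $A$, put $\Delta=\alpha_{t'}-\alpha_t$. If $A=\varnothing$, assume $t\ge1$. Then

$$
r_{k,t}-r_{k,t'}=\sum_s\Delta_s\,\varphi_{A,k}(s)\qquad(k\ge1). \tag{11}
$$

For $A\ne\varnothing$ this is Lemma A.1. For $A=\varnothing$ it follows from (2) and $\sum_s\Delta_s=0$.

### C.3 Blocks with a common scale

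A *block* is a set of steps of one class $A$, together with a scale $\mu>0$, such that for all $t<t'$ in the set:

1. $|\Delta_s|\asymp\mu$ for every ordinary memory $s$ active at $t$ or at $t'$.
2. If $A\ne\varnothing$, then $\sum_s\Delta_s\asymp\mu$.

**Lemma C.1 (Few blocks).** *The steps $t\ge1$ of the empty class form one block. The steps of any other class split into at most $3d+1$ blocks and at most $3d+(3d+1)(2d+2)$ leftover steps.*

*Proof.* The $n$ memories have diameter $o(1)$ and the residual is bounded, so their gaps differ by $o(1)$. In the empty class, each selected ordinary memory therefore has weight $1/t+o(1)$ at step $t\ge1$. This gives a block with $\mu=1$.

Now fix a class $A\ne\varnothing$ and consider only its steps. Let $\mu_t=\Gamma_t(i_t)$, the largest gap of an unselected index.

**Stability.** For $t<t'$, put $u=\Gamma_t-\alpha_t$ and $u'=\Gamma_{t'}-\alpha_{t'}$ on the ordinary memories selected by step $t'$. Lemma A.1 gives $u-u'=(I+G_A)\Delta$. By (2), $\langle\Delta,u'\rangle=-\langle\alpha_t,u'\rangle\ge0$. Also $\langle\Delta,u\rangle=\langle\alpha_{t'},u\rangle$, and only the newly selected memories can contribute positively to it. Since $G_A$ is positive semidefinite, $\|\Delta\|^2\le(\mu_t)_+\|\Delta\|_1$. Thus

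$$
\|\Delta\|\le\sqrt K\,(\mu_t)_+ . \tag{12}
$$

If $\mu_t\le0$, then all later steps have the same gap function, and they select distinct critical indices of it. We declare the first such step and all later ones leftover. There are at most $3d$ of them, and the remaining steps have $\mu_t>0$.

**Gaps fall together.** On $[n]\times[n]$ we have $G_A=G_0+o(1)$ for a number $G_0\asymp1$. By (12),

$$
\Gamma_{t'}=\Gamma_t-\delta_{t,t'}+o(\mu_t),\qquad\text{where }\ \delta_{t,t'}=G_0\sum_s\Delta_s=O(\mu_t). \tag{13}
$$

We claim that $\lim\delta_{t,t'}/\mu_t>0$. Otherwise (13) and (2) give $\Delta_s\ge-o(\mu_t)$ for every $s$, and $\Delta_{i_t}\ge(1-o(1))\mu_t$. Then $\delta_{t,t'}\ge(G_0-o(1))\mu_t$, a contradiction. In particular $\mu_{t'}\le\mu_t$.

**There are few scales.** Divide the steps into *phases*, the maximal runs on which $\mu_t$ has the same order. Let $t$ end one phase and $t'$ begin the next. Since $\sum_s\Delta_s\asymp\mu_t$, some $s$ has positive $\Delta_s\asymp\mu_t$. By (13), this $s$ is one of $i_t,\dots,i_{t'-1}$.

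By (12), its weight changes by only $O(\mu_{t'})=o(\mu_t)$ afterwards. So at the last step of the last phase, its gap exceeds that of every unselected index, and $s$ is critical there. Different phase boundaries give different $s$. Hence there are at most $3d+1$ phases.

**Each phase is almost a block.** Let a phase begin at $t_1$, and put $\mu=\mu_{t_1}$. The limits of $\Gamma_{t_1}(j)/\mu$ for $j\in[n]$ take at most $2d+2$ finite values. Indeed, by $(\ast)$, at most $d$ indices have no dominating term. The term $x_0$ contributes one value. Each steep term contributes at most one finite value other than $0$.

By (13) and the claim, $\lim\delta_{t_1,t}/\mu$ is strictly increasing in $t$ within the phase, where $\delta_{t_1,t_1}=0$. So at most $2d+2$ steps of the phase have $\Gamma_t(j)=o(\mu)$ for some $j$. Declare these leftover.

Let $t<t'$ be two other steps of the phase. If $s$ is active at $t$, then $\Delta_s=-\min\{\Gamma_t(s),\delta_{t,t'}\}+o(\mu)$, which has order $\mu$. If $s$ is active only at $t'$, then $\Delta_s=\Gamma_{t'}(s)$ is not $o(\mu)$, and it is $O(\mu)$ by (12). This proves condition 1. Condition 2 is the claim. ∎

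### C.4 A block has few parameters

Let $E_{k,t}$ be the maximum of $|\varphi_{A,k}(s)|$ over the ordinary memories active at step $t$, or $0$ if there are none.

**Lemma C.2 (Orders of the coefficients).** *For each block there are $\rho_1,\dots,\rho_D\ge0$ such that, at all but at most $d$ of its steps,*

$$
|r_{k,t}|\asymp\mu\max\{\rho_k,E_{k,t}\}\qquad\text{for all }k\ge1.
$$

*Proof.* For distinct steps $t,t'$ of the block, (11) gives

$$
|r_{k,t}-r_{k,t'}|\asymp\mu\max\{E_{k,t},E_{k,t'}\}.
$$

If $\varphi_{A,k}$ is zero, this is trivial. If it is steep, condition 1 makes one summand in (11) dominate. If it is nearly constant, the estimate follows from conditions 1 and 2.

Let $t_k$ minimize $|r_{k,t}|$ over the block. For $t\ne t_k$,

$$
|r_{k,t}|\le|r_{k,t_k}|+|r_{k,t}-r_{k,t_k}|\le3|r_{k,t}| .
$$

Take $\rho_k=|r_{k,t_k}|/\mu+E_{k,t_k}$, and exclude the steps $t_1,\dots,t_D$. ∎

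### C.5 Counting the target sets

We encode $T$ by three kinds of data. The constants in the counts below may depend on $K,d,H$, but not on $n$.

**Explicit selections.** Record $i_t$ at each leftover step, at each step excluded in Lemma C.2, and at step $0$ if its class is empty. Each has $n$ possibilities.

**Bounded data.** Record the class and block of each step, and which steps are explicit. At every other step $t$, record for each $k$ whether $|r_{k,t}|/\mu$ has the order of $\rho_k$ or of $|\varphi_{A,k}(i_{t''})|$. In the second case, also record the earlier step $t''$. Finally, record the rank of $i_t$ among the critical indices. These data have $O(1)$ possibilities.

**Comparisons.** For each block, record which $\rho_k$ vanish. For all $k,l\ge1$ and $j,s\in[n]$, compare the order of $\rho_kx_k(j)$ with those of $\rho_lx_l(j)$ and $|\varphi_{A,l}(s)|x_l(j)$, and record the outcomes.

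There are $O(n^{2d})$ possible lists of outcomes. Indeed, there are finitely many sets $T$. So we can choose a number $\Lambda$ and one store in the sequence at which each relevant ratio exceeds $\Lambda$ exactly when it tends to infinity. In that store, $x_k$ and $\varphi_{A,k}$ do not depend on $T$. Given $A$ and the vanishing pattern, the outcomes are determined by the signs of $O(n^2)$ fixed affine functions of the at most $d$ variables $\log\rho_k$. These have $O(n^{2d})$ sign vectors.

The three kinds of data determine $i_0,i_1,\dots$ in turn. At a step that is not explicit, the data and the earlier selections determine all order comparisons among the terms $r_{k,t}x_k(j)$, $k\ge1$, at each $j$. Hence they determine the critical indices, and then $i_t$.

Each block contributes at most $d+2d$ to the exponent of $n$. By Lemma C.1, the empty class contributes at most $3d+1$. Any other class contributes at most

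$$
3d+(3d+1)(5d+2)\le31d^2 .
$$

There are $\binom{n-K+1}K$ sets $T$, so this number is $O(n^{31d^2W})$, and it is $O(n^{3d+1})$ when $H=0$. Letting $n\to\infty$ gives $K\le31d^2W$ in general, and $K\le3d+1$ when $H=0$. This proves Theorem 2. ∎

## D Proof of Proposition 4

Fix $d$, $H$ and a tie-breaking order. A family of $Q$ affine functions on $\mathbb R^d$ has $O(Q^d)$ sign vectors. Suppose that the run is determined by the signs of $O(P^a)$ affine functions of $q$. Then $K$-completeness gives $\binom PK=O(P^{ad})$, and letting $P\to\infty$ gives $K\le ad$.

For MMR, each comparison is the sign of $\langle q,f_i-f_j\rangle$ or of

$$
\beta\langle q,f_i-f_j\rangle-(1-\beta)\big(\langle f_s,f_i\rangle-\langle f_{s'},f_j\rangle\big),
$$

where $s,s'$ are determined by $i$, $j$ and the selected set. So we may take $a=4$.

For $\lambda=0$, the reconstruction is the projection of $q$ onto the convex hull of the selected embeddings. By Carathéodory's theorem, it equals the projection onto the affine hull of some affinely independent $A\subseteq S$ with $|A|\le d+1$, and it lies in the convex hull of $A$. The residual $r_A$ and the barycentric coordinates of this affine projection are affine in $q$.

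A set $A$ gives the reconstruction in this way exactly when those coordinates are nonnegative and $\langle r_A,f_s-f_{s'}\rangle\le0$ for all $s\in S$ and $s'\in A$. The next selection is determined by the signs of $\langle r_A,f_i-f_j\rangle$. There are $O(P^{d+3})$ functions in all, so we may take $a=d+3$. ∎
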